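# Locking of the proximal memory gradient algorithm by box constraints, with application to image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proximal Majorize-Minimize Memory Gradient algorithm (P-MM-MG) follows each Forward-Backward (FB) step with a search in a plane. We ask whether a box constraint leaves room for this search when the number $N$ of pixels grows. We consider Gaussian denoising of an arbitrary image with a class of smooth potentials, convex or not. The initial point is the clipped data, modified by at least one FB step or by an arbitrarily small Gaussian perturbation.

Let $\gamma$ be the constant stepsize and $K_N=\log N/|\log(1-\gamma)|$. With probability tending to one, the first $(1-\varepsilon)K_N$ iterates of P-MM-MG are exactly those of FB. This holds on the lower two thirds of the admissible range of stepsizes. For convex potentials it holds on the whole range, after a warm start whose length does not depend on $N$. For convex potentials and exact subspace steps, the threshold $K_N$ is sharp.

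## Outline

1. Context
2. Considered algorithm
3. Assumptions
4. Geometry of the Forward-Backward iterates
5. Locking results
6. Conclusion

## 1. Context

### Image restoration

An image $x^\circ\in B=[0,b]^N$, defined on a square grid of $N$ pixels, is observed through
$$y=x^\circ+w,$$
where $w$ is white Gaussian noise. We write $x(i)$ for the value of pixel $i$, and $i\sim j$ for horizontal or vertical neighbors.

### Penalized optimization problem

The estimate is obtained by minimizing
$$G=F+\iota_B,\qquad F(x)=\tfrac12\|x-y\|^2+\sum_{i\sim j}\psi\big(x(i)-x(j)\big),$$
where each edge is counted once and $\iota_B$ is the indicator function of $B$. This is the denoising problem of Chouzenoux, Pesquet and Repetti [Chouzenoux12].

### Examples of regularization functions

- Smooth convex (SC): $\psi(t)=\lambda(\sqrt{1+t^2/\delta^2}-1)$.
- Smooth non-convex (SNC): $\psi(t)=\lambda t^2/(2\delta^2+t^2)$.

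With the SC potential and a $128\times128$ image, [Chouzenoux12] reports 76 iterations for P-MM-MG and 2478 for FB. The gain comes from a search over two variables, which must satisfy $2N$ inequalities.

**Question: does the gain survive as $N\to+\infty$?**

Under the assumptions of Section 3, it does not survive at any fixed tolerance per pixel. The noise creates pixels that are positive at exactly one iteration and zero at all others. These pixels make every extrapolation of the iterates infeasible (Theorem 1), and the subspace step then returns zero (Theorem 2).

### Earlier work

- *MM subspace algorithms* ⇝ Convergence and rates for smooth problems are studied in [Chouzenoux11, Chouzenoux13, Chouzenoux16]. Constraints are handled by exterior penalties in [Chouzenoux23]. Other combinations of momentum with projected or proximal steps appear in [Lapucci26, Chen26].
- *Blocked steps* ⇝ Jamming of feasible direction methods is classical [Wolfe72]. The closest observation to ours is that one newly active constraint forbids extrapolation along the last step [Aragon22]. Here a whole plane is blocked at every iteration, on random data.
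- *Active set identification* ⇝ Finite identification goes back to [Bertsekas76]. An upper bound on its duration, in terms of a complementarity margin, is given in [Nutini19]. Lemma 2(ii) adapts that argument. For our convex model we also prove a matching lower bound, with the same leading constant.

To our knowledge, no earlier result describes how this subspace step depends on the image size.

## 2. Considered algorithm

### Quadratic tangent majorant function

Let $V$ be the difference operator on the edges, so that $\|V\|^2\le8$. Set $\omega(t)=\psi'(t)/t$, $\bar\omega=\omega(0)=\psi''(0)$ and $\nu=1+8\bar\omega$. Define
$$A(x)=I+V^\top\mathrm{Diag}\{\omega(Vx)\}V,$$
$$Q(x',x)=F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac12\langle x'-x,A(x)(x'-x)\rangle .$$
Under Assumption ① below, $\psi''\le\omega\le\bar\omega$. The half-quadratic inequality [Allain06] then gives
$$F(x')\le Q(x',x),\qquad I\preceq A(x)\preceq\nu I. \tag{1}$$

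### Proximal Majorize-Minimize Memory Gradient algorithm

Let $P_B$ be the projection onto $B$, and let $T(x)=P_B(x-\gamma\nabla F(x))$ be the FB map. Fix $J\ge1$ and set $x_{-1}=x_0$. For all $k\ge0$:

1. Compute $\bar x_k=T(x_k)$ and set $\bar x_k^0=\bar x_k$.
2. For $j=0,\dots,J-1$, choose $\bar x_k^{j+1}\in B\cap\operatorname{aff}\{x_{k-1},x_k,\bar x_k\}$ such that
$$Q(\bar x_k^{j+1},\bar x_k^j)\le F(\bar x_k^j). \tag{2}$$
3. Set $x_{k+1}=\bar x_k^J$.

The *exact* version minimizes $Q(\cdot,\bar x_k^j)$ over the set in step 2. Both it and the inexact version of [Chouzenoux12] satisfy (2).

The **locking time** is
$$k^*=\inf\{k\ge0:\ x_{k+1}\ne\bar x_k\}.$$
Thus $x_0,\dots,x_{k^*}$ are FB iterates.

## 3. Assumptions

① $\psi$ is even, of class $C^3$ and nondecreasing on $[0,+\infty)$. Moreover $\psi(0)=0$, $\psi''(0)>0$, and $\psi(\sqrt{\cdot})$ is concave.

② The number $h=\psi''(b/2)$ satisfies $h\ne0$ and $h>-1/2$.

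③ The noise $w$ has variance $\sigma^2>0$. Let $w'$ be an independent white Gaussian noise with standard deviation $\sigma'\ge0$, and set
$$z_0=P_B(y+w'),\qquad z_{k+1}=T(z_k).$$
The algorithm starts from $x_0=z_p$, where $p\ge0$ is a fixed integer and $p+\sigma'>0$.

④ The stepsize is constant, with $0<\gamma\nu<1$.

⑤ Either $\gamma\nu\le2/3$, or $\psi$ is convex and
$$16\,\gamma b\,(1-\gamma)^p\max_{[-b,b]}|\psi'''|\le1-\gamma\nu .$$

Assumptions ① and ② hold for every SC potential and every positive multiple of $t^2$. They hold for SNC when $\delta<b/2$ and $\lambda\delta^2<b^4/384$, since then $-192\lambda\delta^2/b^4\le h<0$. For $b=255$, the bound on $\lambda\delta^2$ exceeds $10^7$.

Assumption ④ is the stepsize condition of [Chouzenoux12]. For convex $\psi$, it implies ⑤ as soon as $p$ exceeds a constant independent of $N$. For quadratic $\psi$, it implies ⑤ for every $p$.

The parameters $\psi,b,\gamma,\sigma,\sigma',p$ stay fixed as $N\to+\infty$. All estimates are uniform in $x^\circ\in B$. We set
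$$K_N=\frac{\log N}{|\log(1-\gamma)|},\qquad d_k=z_{k+1}-z_k .$$

## 4. Geometry of the Forward-Backward iterates

**Definition.** A pixel $i$ *flashes at time $k$* if $z_k(i)>0$ and $z_j(i)=0$ for every $j\ne k$. The value $z_k(i)$ is the *height* of the flash.

We construct a noise pattern of bounded size that produces a flash at a prescribed time. Two blocks of pixels relax at slightly different rates and act on a common neighbor. Their total force on this neighbor has a single peak in time.

The FB iteration reads
$$z_{k+1}(i)=P_{[0,b]}\Big(z_k(i)+\gamma\big(y(i)-z_k(i)\big)+\gamma\sum_{j\sim i}\psi'\big(z_k(j)-z_k(i)\big)\Big). \tag{3}$$
The sum is bounded in absolute value by $\Lambda=4\bar\omega b$. Hence a pixel with $y(i)\le-\Lambda$ and $w'(i)\le0$ stays at $0$ forever. Likewise, a pixel with $y(i)\ge b+\Lambda$ and $w'(i)\ge0$ stays at $b$. We call such pixels *pinned*.

### Diamond-shaped blocks

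Give the pixel $(i_1,i_2)$ the coordinates $(u,v)=(i_1+i_2,i_1-i_2)$. Then $u+v$ is even, and neighbors differ by $(\pm1,\pm1)$. For $m\ge2$, let
$$R_m=\{(u,v):\ u+v\text{ even},\ 1\le u\le2m+1,\ 0\le v\le2m\}.$$
This block has $2m(m+1)$ pixels. Its outer neighbors form a *ring* made of four disjoint sides:

- $u=0$ or $u=2m+2$, with $v\in\{0,2,\dots,2m\}$;
- $v=-1$ or $v=2m+1$, with $u\in\{1,3,\dots,2m+1\}$.

Label each side $0,b,0,b,\dots$ in increasing order of its free coordinate. Every boundary pixel of $R_m$ then has exactly two outer neighbors, one labeled $0$ and one labeled $b$.

Hold the ring at its labels and write $x=b/2+e$ on $R_m$. The gradient of the penalty with respect to $e$ is
$$g(e)(i)=\sum_{j\in R_m,\ j\sim i}\psi'\big(e(i)-e(j)\big)+\mathbf 1_{\partial R_m}(i)\Big(\psi'\big(e(i)+\tfrac b2\big)+\psi'\big(e(i)-\tfrac b2\big)\Big).$$
Since $\psi'$ is odd, $g(0)=0$. The matrix $L_m=Dg(0)$ equals $\bar\omega$ times the graph Laplacian of $R_m$, plus $2h\,\mathrm{Diag}\{\mathbf 1_{\partial R_m}\}$. By ②, $I+L_m$ is positive definite.

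**Lemma 1.** *Under ①, ② and ④, $L_m$ has a positive eigenvector $\phi_m$ whose eigenvalue $\mu_m$ satisfies*
$$\mu_m\neq0,\qquad \mu_m\ne\mu_{m+1},\qquad \lim_{m\to\infty}\mu_m\le0,\qquad \lim_{m\to\infty}m^2|\mu_m-\mu_{m+1}|=0 .$$
*Moreover, $r_m=1-\gamma(1+\mu_m)$ lies in $(0,1)$ and is the spectral norm of $I-\gamma(I+L_m)$.*

*Proof.* Try
$$\phi_m(u,v)=\cos\big(\theta(u-m-1)\big)\cos\big(\theta(v-m)\big).$$
At an interior pixel, $L_m\phi_m=4\bar\omega\sin^2\theta\;\phi_m$. At a boundary pixel,
$$L_m\phi_m=\big(2\bar\omega\sin^2\theta-2\bar\omega\sin\theta\cos\theta\tan(m\theta)+2h\big)\phi_m .$$
So $\phi_m$ is an eigenvector, with $\mu_m=4\bar\omega\sin^2\theta$, whenever
$$\sin^2\theta+\sin\theta\cos\theta\tan(m\theta)=h/\bar\omega. \tag{4}$$

*Case $h>0$.* The left side of (4) increases from $0$ to $+\infty$ on $(0,\pi/(2m))$. It therefore has a unique root $\theta_m$ there, and $\phi_m>0$. The left side also increases with $m$, so $\theta_{m+1}<\theta_m$. Since $\theta_m\to0$, (4) forces $m\theta_m\to\pi/2$. Hence $m^2\mu_m\to\bar\omega\pi^2$, and the four properties follow.

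*Case $h<0$.* Take $\theta=\mathrm i\tau$. Then $\phi_m$ is a product of hyperbolic cosines, and (4) becomes
$$\sinh^2\tau+\sinh\tau\cosh\tau\tanh(m\tau)=|h|/\bar\omega .$$
Its unique positive root $\tau_m$ decreases strictly with $m$. It exceeds the number $\tau_\infty>0$ defined by $e^{2\tau_\infty}=1+2|h|/\bar\omega$, and
$$e^{2\tau_m}-e^{2\tau_\infty}=\sinh(2\tau_m)\big(1-\tanh(m\tau_m)\big)=O(e^{-2m\tau_\infty}).$$
Thus $\mu_m=-4\bar\omega\sinh^2\tau_m$ is negative, strictly monotone and exponentially convergent. The four properties again follow.

By ④, the symmetric matrix $I-\gamma(I+L_m)$ has nonnegative entries and a positive diagonal. Its norm is therefore the eigenvalue $r_m>0$ of its positive eigenvector. Finally, $r_m<1$ because $I+L_m$ is positive definite. ∎

### Probability of a flash

**Proposition 1.** *Assume ①–④ and let $\eta>0$. There exist a finite set of pixels $\Omega$ and a constant $c>0$ with the following property. For every $k\ge1$ and every translate of $\Omega$ in the grid, there is an event that*

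- *depends only on $(w,w')$ on that translate;*
- *has probability at least $c(1-\gamma)^{(1+\eta)k}$;*
- *implies a flash at time $k$, of height at least $c(1-\gamma)^{(1+\eta)k}$.*

*If $\sigma'>0$, the same holds for $k=0$.*

*Proof.* If $\sigma'>0$, the conditions $y(i)\le-\Lambda-b/\gamma$ and $y(i)+w'(i)\ge b$ hold with probability bounded below. By (3), they give a flash of height $b$ at time $0$. It remains to produce a flash at time $k+1$ for each $k\ge0$.

**Step 1: the pattern.** Let $\Omega$ consist of $R_m$, the reflected block $-R_{m+1}$, and their labeled rings. These two parts meet only at the origin $o$, which is labeled $0$ in both rings. The pixel $o$ has one neighbor in each block, namely $\pm(1,1)$. Its other neighbors, $\pm(1,-1)$, are labeled $0$. We require every ring pixel except $o$ to be pinned at its label.

Index the two blocks by $s$ (slow) and $f$ (fast), so that $0<r_f<r_s<1$. Let $n_s,n_f$ be their sizes, and let $q_s,q_f$ be their pixels adjacent to $o$. Normalize the eigenvectors by $\phi_s(q_s)=\phi_f(q_f)=1$. Since $n_s=O(m^2)$, Lemma 1 allows us to fix $m$ such that
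$$r_f\,(r_f/r_s)^{2n_s}\ge(1-\gamma)^{1+\eta/2}. \tag{5}$$

Two small numbers $\zeta,\beta\in(0,1)$ will be fixed below, in this order and independently of $k$. The constants in $C$ and $O(\cdot)$ depend on none of $j,k,\zeta,\beta$. Set
$$\kappa=\frac{\zeta\,r_f^k}{k+1},\qquad a_s=\frac{\kappa\,r_s^{-k}}{h\,|\log r_s|},\qquad a_f=-\frac{\kappa\,r_f^{-k}}{h\,|\log r_f|}.$$
Both amplitudes are $O(\zeta/(k+1))$. On each block, dropping its index, we require
$$\big\|y-\tfrac b2-a(1+\mu^{-1})\phi\big\|\le\zeta|a|,\qquad\|w'\|\le\zeta|a|. \tag{6}$$

**Step 2: the blocks when $o$ is held at $0$.** Put $\tilde y=y-b/2$. Before clipping, a block evolves by the map
$$S(e)=e-\gamma\big(e-\tilde y+g(e)\big).$$
Its Jacobian is $M+O(\|e\|)$, where $M=I-\gamma(I+L)$ has norm $r$. Fix $\bar r\in(r_s,1)$ and $\varrho\in(0,b/2)$ such that $\|DS(e)\|\le\bar r$ whenever $\|e\|\le\varrho$.

The map $\mathrm{Id}+g$ is a $C^2$ diffeomorphism near $0$. For small $\zeta$, (6) therefore shows that $S$ has the fixed point
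$$e_\infty=(\mathrm{Id}+g)^{-1}(\tilde y)=a\mu^{-1}\phi+O(\zeta|a|).$$
The initial state $e_0=\tilde y+w'$ satisfies
$$e_0-e_\infty=a\phi+O(\zeta|a|).$$
For small $\zeta$, $S$ is a contraction of the ball of center $e_\infty$ and radius $\varrho/2$, in which no clipping occurs. The iterates $e_j=S^j(e_0)$ are $O(|a|)$, and they stay within $\varrho/4$ of $e_\infty$.

We have $e_{j+1}-e_\infty=(M+E_j)(e_j-e_\infty)$, with $\|E_j\|\le\chi:=C\zeta/(k+1)$. We may assume $r+\chi\le\bar r$. Expanding the product of these matrices gives
$$\|e_j-e_\infty-ar^j\phi\|\le C|a|\big(\zeta r^j+(r+\chi)^j-r^j\big).$$
For $j\le k$, we have $(r+\chi)^j-r^j\le C\zeta r^j$. For $j=k+t$ with $t\ge1$,
$$(r+\chi)^j-r^j\le\big((r+\chi)^k-r^k\big)+r^k\chi\,t\,\bar r^{\,t-1}\le C\zeta r^k .$$
Consequently,
$$(\forall j\ge0)\qquad\|e_j-e_\infty-ar^j\phi\|\le C\zeta|a|\,r^{\min(j,k)}. \tag{7}$$

**Step 3: the force peaks at time $k$.** Along these trajectories, the sum in (3) at the pixel $o$ is
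$$\Phi_j=\psi'\big(\tfrac b2+e^s_j(q_s)\big)+\psi'\big(\tfrac b2+e^f_j(q_f)\big).$$
Define
$$W(t)=\frac{r_s^t}{|\log r_s|}-\frac{r_f^t}{|\log r_f|},\qquad \rho(t)=r_f^{\min(t,0)}\ge1 .$$
On the intervals concerned, $\psi''=h+O(\zeta)$. Hence (7) yields
$$|\Phi_j-\Phi_\infty-\kappa W(j-k)|\le C\zeta\kappa\,\rho(j-k). \tag{8}$$

The derivative $W'(t)=r_f^t-r_s^t$ is positive for $t<0$ and negative for $t>0$. Also, $(W(0)-W(t))/\rho(t)$ has a positive limit at both $+\infty$ and $-\infty$. So there is $c_0>0$ such that $W(0)-W(t)\ge2c_0\rho(t)$ for all integers $t\ne0$. For small $\zeta$, (8) gives
$$(\forall j\ne k)\qquad\Phi_j\le\Phi_k-c_0\kappa. \tag{9}$$

**Step 4: the flash.** Our last requirement is
$$\beta\kappa\le y(o)+\Phi_k\le2\beta\kappa,\qquad w'(o)\le0. \tag{10}$$
We have $\psi'(b/2)>0$, since otherwise $b/2$ would be a local minimizer of $\psi'$ and $h$ would vanish. Thus $y(o)=-2\psi'(b/2)+O(\zeta)$ is negative for small $\zeta$, and $z_0(o)=0$. We now fix $\zeta$ and take $\beta\le c_0/4$. By (9) and (10),
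$$(\forall j\ne k)\qquad y(o)+\Phi_j\le-c_0\kappa/2. \tag{11}$$

By (3), (11) and induction, $z_j(o)=0$ for $j\le k$. The blocks therefore follow the trajectories of Step 2 up to time $k+1$, and
$$z_{k+1}(o)=\gamma\big(y(o)+\Phi_k\big)\in[\gamma\beta\kappa,\,2\gamma\beta\kappa].$$

At time $k+2$, the value of $o$ before clipping is $\gamma(y(o)+\Phi_{k+1})+O(\beta\kappa)$. At that time the blocks deviate from the trajectories of Step 2 by $O(\beta\kappa)$. As long as $o$ stays at $0$, the contractions $S$ do not increase this deviation.

By induction, for every $j\ge k+1$, the value of $o$ before clipping at time $j+1$ is $\gamma(y(o)+\Phi_j)+O(\beta\kappa)$. By (11), this is negative once $\beta$ is fixed small enough. So $o$ flashes at time $k+1$.

**Step 5: probability.** The pixels of $y$ are independent Gaussian variables with means in $[0,b]$. Their densities are thus uniformly bounded below on bounded sets.

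Pinning the rings has probability bounded below. Condition (6) has probability at least $c|a|^{2n}$ on a block of size $n$. Given the data on the blocks, $\Phi_k$ is determined, and (10) has probability at least $c\kappa$. The whole event therefore has probability at least
$$c\,\kappa\,|a_s|^{2n_s}|a_f|^{2n_f}\ \ge\ c'(k+1)^{-1-2n_s-2n_f}\Big(r_f(r_f/r_s)^{2n_s}\Big)^k .$$
By (5), this quantity and the height $\gamma\beta\kappa$ are both at least $c''(1-\gamma)^{(1+\eta)(k+1)}$. ∎

### No feasible extrapolation

**Theorem 1.** *Assume ①–④. Let $\varepsilon\in(0,1)$ and $K=\lfloor(1-\varepsilon)K_N\rfloor+1$. There is $c>0$ such that, for $N$ large enough, the following hold with probability at least $1-\exp(-N^{\varepsilon/3})$.*

*(i) For every $k\in\{p,\dots,p+K\}$, some pixel flashes at time $k$ with height at least $c(1-\gamma)^{(1+\varepsilon/2)k}$.*

*(ii) The only feasible affine combinations of these iterates are their convex combinations:*
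$$B\cap\operatorname{aff}\{z_p,\dots,z_{p+K}\}=\operatorname{conv}\{z_p,\dots,z_{p+K}\}.$$

*Proof.* Apply Proposition 1 with $\eta=\varepsilon/2$. It covers all the required times, because $p+\sigma'>0$. For $k\le p+K$, its event has probability at least $c_1N^{-1+\varepsilon/2}$.

The grid contains at least $c_2N$ disjoint translates of $\Omega$, and their events are independent. So (i) fails with probability at most $(K+1)\exp(-c_1c_2N^{\varepsilon/2})$.

Now let $x=\sum_k\alpha_kz_k\in B$ with $\sum_k\alpha_k=1$. At a pixel $i$ that flashes at time $k$, we have $0\le x(i)=\alpha_kz_k(i)$. Hence $\alpha_k\ge0$. The reverse inclusion follows from the convexity of $B$. ∎

## 5. Locking results

Theorem 1 leaves the subspace step only the option of moving back towards earlier iterates. Lemma 3 shows that this cannot decrease the majorant. We first record some facts about the convex case.

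**Lemma 2.** *Assume ①–④ with $\psi$ convex, and let $\varepsilon>0$.*

*(i) For all $k$, $\|d_k\|_\infty\le b(1-\gamma)^k$.*

*(ii) With probability tending to one, all $z_k$ with $k\ge\lfloor(1+\varepsilon)K_N\rfloor$ have the same pixels at $0$ and the same pixels at $b$.*

*(iii) With probability tending to one, $d_k\ne0$ for all $k$.*

*Proof.* (i) Let $\xi(x)=x-\gamma\nabla F(x)$. Its Jacobian has nonnegative entries and row sums $1-\gamma$. So $\xi$ and $T$ preserve order and are $(1-\gamma)$-contractions for $\|\cdot\|_\infty$.

(ii) Let $\hat x$ be the fixed point of $T$, and let $\hat\xi=\xi(\hat x)$. Then $\|\xi(z_{k-1})-\hat\xi\|_\infty\le b(1-\gamma)^k$. It therefore suffices that every $\hat\xi(i)$ be at distance greater than
$$t_N=b(1-\gamma)^{\lfloor(1+\varepsilon)K_N\rfloor}=O(N^{-1-\varepsilon})$$
from $\{0,b\}$.

By order preservation, $\hat x$ is nondecreasing in $y$. Raising $y(i)$ by $t$ thus raises $\hat\xi(i)$ by at least $\gamma t$. Given the other pixels, the bad values of $y(i)$ have Lebesgue measure at most $4t_N/\gamma$. A union bound gives a failure probability $O(Nt_N)=O(N^{-\varepsilon})$.

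(iii) With probability tending to one, some pixel $i$ has four neighbors pinned at $0$, with $y(i)\in(0,b)$ and $w'(i)\ge0$. This pixel evolves by $t\mapsto t-\gamma(t-y(i)+4\psi'(t))$, a strictly increasing map from $[0,b]$ into $(0,b)$. Its first move is strictly downwards, because $z_0(i)\ge y(i)$ and $\psi'(z_0(i))>0$. All its later moves are then strictly downwards too. ∎

**Lemma 3.** *Under ①–④, for every $k\ge0$,*
$$\langle\nabla F(z_{k+1}),z_k-z_{k+1}\rangle\ge(\gamma^{-1}-\nu)\|d_k\|^2. \tag{12}$$
*If ⑤ also holds, then for every $k\ge p+1$,*
$$\Delta_k:=\gamma\,\langle\nabla F(z_{k+1}),z_{k-1}-z_{k+1}\rangle\ge0. \tag{13}$$

*Proof.* The projection inequality and (1) give
$$F(z_j)-F(z_{j+1})\ge(\gamma^{-1}-\nu/2)\|d_j\|^2 .$$
By (1) again, for every $x$,
$$\langle\nabla F(z_{k+1}),x-z_{k+1}\rangle\ge F(x)-F(z_{k+1})-\tfrac\nu2\|x-z_{k+1}\|^2 .$$
The choice $x=z_k$ gives (12). The choice $x=z_{k-1}$ gives
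$$\Delta_k\ge(1-\gamma\nu)\big(\|d_k\|^2+\|d_{k-1}\|^2\big)-\gamma\nu\,\|d_k\|\,\|d_{k-1}\|. \tag{14}$$
This proves (13) when $\gamma\nu\le2/3$. It also proves (13) whenever $\|d_k\|\le(1-\gamma\nu)\|d_{k-1}\|$.

It remains to treat the second alternative of ⑤ when $\|d_k\|>(1-\gamma\nu)\|d_{k-1}\|$. Set
$$M_j=I-\gamma\int_0^1\nabla^2F(z_j+td_j)\,dt\succeq0,\qquad v_j=\xi(z_j)-z_{j+1}.$$
The vector $v_j$ is an outward normal to $B$ at $z_{j+1}$, and
$$-\gamma\nabla F(z_{j+1})=M_jd_j+v_j=d_{j+1}+v_{j+1}.$$
The normal cone inequalities therefore give
$$\Delta_k=\langle M_kd_k+v_k,\ d_k+d_{k-1}\rangle\ge\langle d_k,M_kd_{k-1}\rangle,$$
$$\langle d_k,M_{k-1}d_{k-1}\rangle=\langle d_k,\ d_k+v_k-v_{k-1}\rangle\ge\|d_k\|^2 .$$
By Lemma 2(i), the bound $\|V\|^2\le8$ and ⑤,
$$\|M_k-M_{k-1}\|\le16\gamma b(1-\gamma)^{k-1}\max_{[-b,b]}|\psi'''|\le1-\gamma\nu .$$
Hence $\Delta_k\ge\|d_k\|^2-(1-\gamma\nu)\|d_k\|\,\|d_{k-1}\|\ge0$. ∎

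**Theorem 2.** *Assume ①–⑤ and let $J\ge1$.*

*(i) Let $\varepsilon\in(0,1)$. For $N$ large enough, with probability at least $1-\exp(-N^{\varepsilon/3})$, every exact or inexact run of P-MM-MG satisfies*
$$k^*>(1-\varepsilon)K_N .$$

*(ii) If $\psi$ is convex and the subspace steps are exact, then*
$$\frac{k^*}{\log N}\longrightarrow\frac1{|\log(1-\gamma)|}\qquad\text{in probability.}$$

*Proof.* (i) Work on the event of Theorem 1. Let $k\le(1-\varepsilon)K_N$, and suppose that $x_j=z_{p+j}$ for $0\le j\le k$. Then $\bar x_k=z_{p+k+1}$. Every point allowed in step 2 of the algorithm has the form
$$x=\bar x_k+\alpha(x_k-\bar x_k)+\alpha'(x_{k-1}-\bar x_k),$$
where we take $\alpha'=0$ if $k=0$.

A pixel flashing at time $p+k$ forces $\alpha\ge0$. For $k\ge1$, a pixel flashing at time $p+k-1$ forces $\alpha'\ge0$. Lemma 3 and (1) now give
$$Q(x,\bar x_k)\ge F(\bar x_k)+\tfrac12\|x-\bar x_k\|^2 .$$
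So (2) forces $\bar x_k^1=\bar x_k$, and likewise $\bar x_k^j=\bar x_k$ for every $j\le J$. Thus $x_{k+1}=z_{p+k+1}$, which completes the induction.

(ii) In view of (i), only an upper bound is needed. Let $k=\lfloor(1+\varepsilon)K_N\rfloor$, work on the events of Lemma 2, and suppose that $k^*\ge k$.

The direction $d=\bar x_k-x_k=d_{p+k}$ is nonzero. It vanishes wherever $\bar x_k$ is at a bound, so $\bar x_k+td\in B$ for small $t>0$. By (12), $\langle\nabla F(\bar x_k),d\rangle<0$.

The first exact sub-iteration therefore strictly decreases $F$, and the later ones do not increase it. Hence $x_{k+1}\ne\bar x_k$, which shows that $k^*\le k$. ∎

**Remark.** Without ⑤, Theorem 1 still applies. On its event, if $k^*\le(1-\varepsilon)K_N$, then the first departure from FB lands in the triangle with vertices $x_{k^*-1}$, $x_{k^*}$ and $\bar x_{k^*}$.

### Consequences for stopping rules

**Corollary 1.** *Assume ①–⑤, and run FB and P-MM-MG from $x_0$.*

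*(i) Fix $\tau>0$ and stop when $\|T(x_k)-x_k\|\le\tau\sqrt N$. With probability tending to one, both algorithms stop at the same iteration and return the same image.*

*(ii) Let $\psi$ be convex and $a\in(0,1)$. The same conclusion holds for the rule $\|T(x_k)-x_k\|_\infty\le N^{-a}$. The number of iterations, divided by $K_N$, tends to $a$ in probability.*

*(iii) Let $\psi$ be convex. The last time at which the active set of FB changes, divided by $K_N$, tends to $1$ in probability.*

*Proof.* (i) Since $F\ge0$,
$$(\gamma^{-1}-\nu/2)\sum_{j\ge p}\|d_j\|^2\le F(x_0)\le\tfrac12\big(b\sqrt N+\|w\|\big)^2+2N\psi(b).$$
With probability tending to one, $\|w\|\le2\sigma\sqrt N$. FB then stops within a number of iterations that is bounded independently of $N$, and Theorem 2(i) applies.

(ii) Take $\varepsilon<1-a$. By Lemma 2(i), FB stops within $aK_N+O(1)$ iterations, so Theorem 2(i) applies again. A flash at time $j$ bounds $\|d_j\|_\infty$ from below by its height. By Theorem 1(i), at least $aK_N/(1+\varepsilon/2)-O(1)$ iterations are therefore needed. Since $\varepsilon$ can be arbitrarily small, the limit follows.

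(iii) A flash changes the active set. The result follows from Theorem 1(i) and Lemma 2(ii). ∎

## 6. Conclusion

- For box-constrained denoising under ①–⑤, as $N\to+\infty$:
  - ⇝ P-MM-MG reproduces FB at every fixed tolerance per pixel, for convex and non-convex potentials and any number of sub-iterations.
  - ⇝ For convex potentials, the exact subspace step first acts when FB alone has already reached a uniform accuracy of $N^{-1+o(1)}$.
  - ⇝ The cause is the requirement that the extrapolated point lie in $B$. The argument does not apply to methods that extrapolate first and project afterwards, such as [Beck09].
- Limitations:
  - ⇝ The results are asymptotic, and the proof requires very large $N$. They do not contradict the experiments of [Chouzenoux12], and they do not locate the image size at which the slowdown appears in practice.
  - ⇝ The unmodified start $x_0=P_B(y)$ is not covered. From that point, no pixel reaches a new bound at the first iteration, so the first subspace step is not blocked.
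- Future work:
  - ⇝ Stepsizes with $2/3<\gamma\nu<1$ when ⑤ fails.
  - ⇝ Nonlocal observation operators, such as the Radon transform.

## Bibliography

[Allain06] M. Allain, J. Idier and Y. Goussard. On global and local convergence of half-quadratic algorithms. *IEEE Trans. Image Process.*, 15(5):1130–1142, 2006.

[Aragon22] F. J. Aragón-Artacho, R. Campoy and P. T. Vuong. The boosted DC algorithm for linearly constrained DC programs. *Set-Valued Var. Anal.*, 30, 2022.

[Beck09] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[Bertsekas76] D. P. Bertsekas. On the Goldstein-Levitin-Polyak gradient projection method. *IEEE Trans. Autom. Control*, 21(2):174–184, 1976.

[Chen26] J. Chen and X. Yang. Preconditioned proximal gradient methods with conjugate momentum: a subspace perspective. arXiv:2603.16573, 2026.

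[Chouzenoux11] E. Chouzenoux, J. Idier and S. Moussaoui. A Majorize-Minimize strategy for subspace optimization applied to image restoration. *IEEE Trans. Image Process.*, 20(6):1517–1528, 2011.

[Chouzenoux12] E. Chouzenoux, J.-C. Pesquet and A. Repetti. A memory gradient algorithm for non-convex regularization with applications to image restoration. SIAM Conference on Imaging Science, 2012.

[Chouzenoux13] E. Chouzenoux, A. Jezierska, J.-C. Pesquet and H. Talbot. A Majorize-Minimize subspace approach for $\ell_2$-$\ell_0$ image regularization. *SIAM J. Imaging Sci.*, 6(1), 2013. arXiv:1112.6272.

[Chouzenoux16] E. Chouzenoux and J.-C. Pesquet. Convergence rate analysis of the Majorize-Minimize subspace algorithm. arXiv:1603.07301, 2016.

[Chouzenoux23] E. Chouzenoux, S. Martin and J.-C. Pesquet. A local MM subspace method for solving constrained variational problems in image recovery. *J. Math. Imaging Vis.*, 65, 2023.

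[Lapucci26] M. Lapucci, G. Liuzzi, S. Lucidi, M. Sciandrone and D. Scuppa. Projected gradient methods with momentum. arXiv:2601.16683, 2026.

[Nutini19] J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.*, 13, 2019. arXiv:1712.03577.

[Wolfe72] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Res. Dev.*, 16, 1972.
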